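# Event-Triggered Boundary Control of the Rayleigh Beam: Sharp Decay Rates for Non-Unit Gain and Rapid Stabilization with One Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a clamped Rayleigh beam under sampled boundary velocity feedback, with moment gain $K_1>0$, force gain $K_2\ge 0$ and the energy-based trigger of Wang et al. (2026). The initial curvature and angular velocity are assumed to have one-sided limits. We prove that the closed loop is well posed and Zeno-free. Suitable trigger parameters give every energy decay rate below a number $\delta^*>0$ determined by the zeros of an explicit entire function. For $K_1\neq1$ this is sharp: no trigger parameters give a rate above $\delta^*$ uniformly over these data. For such gains the time-dependent term of the trigger can also be removed. The number $\delta^*$ is bounded over all gains. With an added finite-dimensional compensator, however, the moment actuator alone achieves any prescribed rate.

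**Keywords:** Rayleigh beam; event-triggered control; optimal decay rate; rapid stabilization.

## 1. Introduction

An event-triggered controller holds its output constant until a sampling error crosses a threshold. Such controllers have been developed for hyperbolic systems (Espitia et al., 2016), parabolic equations (Espitia et al., 2021) and internally damped waves (Koudohode et al., 2022). For bounded control and observation operators, Baudouin and Ervedoza (2025) and Baloul et al. (2026) give general conditions under which sampling preserves exponential stability. Boundary velocity feedback lies outside these theories. For the wave equation with such a feedback, Baudouin et al. (2023) add a positive offset to the threshold, because no lower bound on the energy is available to exclude Zeno behavior.

Among flexible structures, the Euler–Bernoulli beam with distributed event-triggered damping was treated by Fan et al. (2025). We consider the Rayleigh beam

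$$w_{tt}+w_{xxxx}-w_{xxtt}=0,\qquad 0<x<1,\ t>0, \tag{1}$$

with a control moment $U_1$ and a control force $U_2$:

$$w(0,t)=w_x(0,t)=0,\qquad w_{xx}(1,t)=U_1(t),\qquad (w_{xtt}-w_{xxx})(1,t)=U_2(t). \tag{2}$$

For continuous feedback, Rao (1996) proved uniform stabilization by a compact perturbation method, and Wang et al. (2004) established a Riesz basis property. The closest work to ours is Wang et al. (2026). They sample both boundary velocities and derive a sufficient condition for exponential decay, with a sketch of well-posedness. We strengthen their theorem in three ways.

1. We prove well-posedness and exclude Zeno behavior for data whose curvature and angular velocity have one-sided limits. If $K_1\ne1$, no offset is needed.
2. For $K_1\ne1$, we find the exact supremum of the decay rates that their loop attains uniformly over these data. The upper bound holds for all thresholds, however large. The main new idea is that a perturbation of arbitrarily small energy can force the trigger to reproduce the continuous feedback.
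3. We attain any prescribed rate with $U_2=0$, by adding a finite-dimensional compensator.

Section 2 states the results and Section 3 proves them. Section 4 gives a numerical example, and Section 5 concludes.

## 2. Main results

Let $\|\cdot\|$ be the norm of $L^2(0,1)$, and put
$$\mathbb V=\{u\in H^1(0,1):u(0)=0\},\qquad \mathbb W=\{u\in H^2(0,1):u(0)=u'(0)=0\}.$$
We use the signals

$$y_1=w_{xt}(1,\cdot),\qquad y_2=w_t(1,\cdot),\qquad y_3=\mathsf C\zeta,\qquad \dot\zeta=\mathsf A\zeta+\mathsf By_1, \tag{3}$$

where $\zeta\in\mathbb R^n$ is the state of a compensator with real matrices $\mathsf A,\mathsf B,\mathsf C$. For gains $K_1>0$ and $K_2\ge0$, the controls are

$$U_1(t)=-K_1y_1(t_k)-y_3(t_k),\qquad U_2(t)=-K_2y_2(t_k),\qquad t\in[t_k,t_{k+1}). \tag{4}$$

Let $t_0=0$ and $e_i(t)=y_i(t)-y_i(t_k)$, computed with the controls held at their values at $t_k$. The next event is

$$t_{k+1}=\inf\{t>t_k:\max_i e_i(t)^2\ge\eta(t)\},\qquad \eta(t)=\beta\mathcal E(t)+\beta_0\mathcal E(0)e^{-2\theta t}, \tag{5}$$

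where $\inf\emptyset=\infty$ and

$$E=\tfrac12\big(\|w_t\|^2+\|w_{xt}\|^2+\|w_{xx}\|^2\big),\qquad \mathcal E=E+\tfrac12|\zeta|^2. \tag{6}$$

For $n=0$ we have $y_3=0$ and $\mathcal E=E$, and (1)–(5) is the loop of Wang et al. (2026). If $K_2=0$, the error $e_2$ may be left out of (5) without affecting any proof.

We call $(\beta,\beta_0,\theta)$ *admissible* if $\beta,\beta_0\ge0$, $\theta>0$ and $\beta+\beta_0>0$, with $\beta_0>0$ when $K_1=1$.

The state $Z=(w,w_t,\zeta)$ lies in $\mathcal H=\mathbb W\times\mathbb V\times\mathbb R^n$, with $\|Z\|_{\mathcal H}^2=2\mathcal E$. A function is *regulated* if it has finite one-sided limits everywhere. Initial states are taken in
$$\mathcal X=\{(w_0,w_1,\zeta_0)\in\mathcal H:\ w_0''\text{ and }w_1'\text{ are regulated on }[0,1]\}.$$
This space contains all states in $\mathcal H$ with $(w_0,w_1)\in H^3\times H^2$, and no compatibility condition at $x=1$ is imposed.

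**Remark 1.** Jumps have to be allowed. By Lemma 3.3, each update of $U_1$ makes $y_1$ jump, and the jump returns two time units later. We use right-continuous representatives, so that $e_i(t_k)=0$, as in Wang et al. (2026). The measurable signal $a=y_1-U_1$ is not changed by an update at the time of that update. Hence the first law in (4) is implemented as

$$U_1(t)=-\frac{K_1a(t_k)+y_3(t_k)}{1+K_1},\qquad t\in[t_k,t_{k+1}). \tag{7}$$

**Theorem 1.** *For admissible trigger parameters and every nonzero $Z_0\in\mathcal X$, the system (1)–(5) has a unique solution $Z\in C([0,\infty);\mathcal H)$. It stays in $\mathcal X$, and each bounded time interval contains finitely many events.*

To describe the decay rates, let $P_\pm^2=s^2\pm2s$ and define the entire functions
$$g_\pm(s)=\frac{\sinh P_\pm}{P_\pm},\qquad h_\pm(s)=\frac{\cosh P_\pm-1}{P_\pm^2}.$$
With $R(s)=\mathsf C(s-\mathsf A)^{-1}\mathsf B$, set

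$$\begin{aligned}
D_0&=1+\tfrac s2\big[(s+1)h_++(s-1)h_-\big]+\tfrac{K_2}2(g_+-g_-),\\
N&=\tfrac s2\big[g_++g_-+K_2(h_+-h_-)\big],\\
D&=D_0+K_1N,\qquad \Delta=\det(s-\mathsf A)\,(D+RN).
\end{aligned} \tag{8}$$

Thus $\Delta=D$ when $n=0$. Define

$$\delta^*=-2\sup\{\operatorname{Re}s:\Delta(s)=0\},\qquad \delta_\infty=\ln\frac{1+K_1}{|1-K_1|}, \tag{9}$$

with $\sup\emptyset=-\infty$, and $\delta_\infty=\infty$ if $K_1=1$. We say that the closed loop *has rate* $\delta>0$ if, for some constant $\mathcal G$,

$$\mathcal E(t)\le\mathcal Ge^{-\delta t}\mathcal E(0),\qquad t\ge0, \tag{10}$$

for all nonzero $Z_0\in\mathcal X$.

**Theorem 2.** *Let $K_1>0$, $K_2\ge0$ and a compensator of order $n\ge0$ be given. Then $\delta^*\le\delta_\infty$, and the following hold.*

*(i) For $0<\delta<\delta^*$ and $\theta>\delta/2$, there is $\beta^*>0$ such that the loop has rate $\delta$ for all admissible $(\beta,\beta_0,\theta)$ with $\beta\le\beta^*$.*

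*(ii) If $K_1\ne1$ and the loop has rate $\delta$ for some admissible trigger parameters, then $\delta\le\delta^*$. In fact, the continuous feedback then satisfies (10) with the same $\mathcal G$ and $\delta$.*

*(iii) If, for some admissible trigger parameters, (10) holds for all nonzero $C^\infty$ initial states, then $\delta\le\delta_\infty$.*

The next theorem gives explicit parameters for the static law, and shows the limit of that law.

**Theorem 3.** *Let $n=0$.*

*(i) Choose $0<\lambda<2K_1/(1+K_1^2)$ with $\lambda K_2\le3/2$, and put*
$$\mu=\frac{K_1^2(1-\lambda^2)}{4K_1-2\lambda(1+K_1^2)}+\frac{K_2}2 .$$
*For admissible trigger parameters, (10) holds whenever*
$$0<\delta\le\frac{\lambda-2\mu\beta}{2(1+\lambda)},\qquad \delta<2\theta,\qquad \mathcal G=\frac1{1-\lambda}\Big(1+\lambda+\frac{\mu\beta_0}{2\theta-\delta}\Big).$$
*Moreover, $\delta^*\ge\lambda/(2+2\lambda)>0$.*

*(ii) The supremum of $\delta^*$ over all $K_1>0$ and $K_2\ge0$ is finite.*

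**Theorem 4.** *Let $\delta>0$, $K_2=0$ and $\tanh(\delta/2)<K_1<\coth(\delta/2)$. There is a finite-dimensional compensator for which $\delta^*>\delta$. Hence the loop has rate $\delta$ for all admissible trigger parameters with $\theta>\delta/2$ and $\beta$ sufficiently small.*

**Remark 2.** The gain $K_1=1$ is allowed in Theorem 4 for every $\delta$. By Theorems 2 and 4, for $K_2=0$ and fixed $K_1$, the supremum of the rates over all compensators and triggers is exactly $\delta_\infty$. With $\beta=0$, the controller of Theorem 4 needs only the measurement $w_{xt}(1,t)$ and the number $\mathcal E(0)$.

**Remark 3.** Wang et al. (2026) state the rate $(\lambda C-2\mu\beta)/(1-3\lambda)$, in their notation, where $C\le2/5$ and $\lambda<1/3$. For $K_1=0.9$, $K_2=1$ and $\alpha=0.7$, their conditions allow $\lambda\uparrow1/3$, so this expression is unbounded. Theorem 2(iii) limits the rate to $\ln19$. The discrepancy comes from their inequality (48), which uses the lower bound for the Lyapunov functional where the upper bound is needed. After correction the denominator is $1+3\lambda$, and the resulting rate is below $1/15$.

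## 3. Proof of main results

We use the multiplier of Wang et al. (2026) at the endpoint $\alpha=1$:
$$\psi=xw_x-w,\qquad \varrho(t)=\int_0^1(w_t\psi+w_{xt}\psi_x)\,dx .$$
Constants $c$ and $c_T$ may depend on the controller and the trigger, and $c_T$ also on $T$. They never depend on the initial state. We write $U=(U_1,U_2)$ and $\gamma=(1-K_1)/(1+K_1)$, so that $|\gamma|=e^{-\delta_\infty}$. Five lemmas precede the proofs of the theorems.

**Lemma 3.1.** *For $(w,w_t)\in\mathbb W\times\mathbb V$,*
$$|\varrho|\le E,\qquad \psi(1)^2\le\tfrac13\|w_{xx}\|^2,\qquad w_t(1)^2\le2\|w_t\|\,\|w_{xt}\|.$$

**Proof.** We have $\psi(0)=0$ and $\psi_x=xw_{xx}$, so $\psi(x)^2\le\frac{x^3}3\int_0^xw_{xx}^2$. This gives the second bound. Integrating it gives
$$\|\psi\|^2+\|\psi_x\|^2\le\int_0^1\Big(\frac{1-x^4}{12}+x^2\Big)w_{xx}^2\,dx\le\|w_{xx}\|^2 ,$$
and Young's inequality yields the first bound. The third follows from $w_t(1)^2=2\int_0^1w_tw_{xt}\,dx$. ∎

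A *weak solution* of (1)–(2) is a function $w\in C([0,T];\mathbb W)\cap C^1([0,T];\mathbb V)$ such that, in distributions,
$$\frac d{dt}\int_0^1(w_tu+w_{xt}u')\,dx+\int_0^1w_{xx}u''\,dx=U_1u'(1)+U_2u(1)\qquad\text{for all }u\in\mathbb W.$$
The output $y_1$ means the time derivative of $w_x(1,\cdot)$. Put $f=w_{xtt}-w_{xxx}$, so that $f_x=w_{tt}$.

**Lemma 3.2.** *For data in $\mathbb W\times\mathbb V$ and $U\in L^2(0,T)^2$, there is a unique weak solution. It satisfies*

$$\sup_{[0,T]}E+\|y_1\|^2_{L^2(0,T)}+\|f\|^2_{L^2(0,T;H^1)}\le c_T\big(E(0)+\|U\|^2_{L^2(0,T)}\big). \tag{11}$$

*The functions $E$ and $\varrho$ are absolutely continuous, with*

$$\dot E=U_1y_1+U_2y_2,\qquad \dot\varrho=-E-\|w_t\|^2+\tfrac12(y_1^2+y_2^2+U_1^2)+U_2\psi(1). \tag{12}$$

**Proof.** For $U=0$, the equation generates a unitary group on $\mathbb W\times\mathbb V$, which gives uniqueness. The domain of its generator is $\{(w_0,w_1)\in(H^3\cap\mathbb W)\times\mathbb W:w_0''(1)=0\}$.

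First take data in this domain and $U\in C_c^\infty(0,T)^2$. Subtracting $U_1x^2/2+U_2(x^2/2-x^3/6)$ removes the boundary inputs and leaves a smooth source. We obtain a strong solution $w\in C(H^3)\cap C^1(\mathbb W)\cap C^2(\mathbb V)$, with $f(1,t)=U_2$.

Testing with $w_t$ gives the formula for $\dot E$. Since $w_{tt}=f_x$ and $w_{xtt}=f+w_{xxx}$, integration by parts gives
$$\begin{aligned}
\int_0^1(w_{tt}\psi+w_{xtt}\psi_x)\,dx&=U_2\psi(1)+\tfrac12U_1^2-\tfrac12\|w_{xx}\|^2,\\
\int_0^1(w_t\psi_t+w_{xt}\psi_{xt})\,dx&=\tfrac12(y_1^2+y_2^2)-\tfrac32\|w_t\|^2-\tfrac12\|w_{xt}\|^2 .
\end{aligned}$$
Their sum is $\dot\varrho$. By (12) and Lemma 3.1,
$$\frac d{dt}\big(E-\tfrac12\varrho\big)\le-\tfrac18y_1^2+c(E+|U|^2).$$
Since $E-\frac12\varrho\ge\frac12E$, Gronwall's inequality bounds the first two terms of (11).

Next, the identity
$$\frac d{dt}\int_0^1(w_tw_x+w_{xt}w_{xx})\,dx=U_2w_x(1,t)+\tfrac12(y_1^2+y_2^2+U_1^2)-\tfrac12w_{xx}(0,t)^2$$
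bounds $\int_0^Tw_{xx}(0,t)^2dt$ by the right side of (11). We have $f_{xx}-f=w_{xxx}$ and $f_x(0,t)=0$. Multiplying this equation by $u=f-U_2$ gives
$$\int_0^1(f_xu_x+fu)\,dx=w_{xx}(0,t)u(0,t)+\int_0^1w_{xx}u_x\,dx .$$
Hence $\|f\|_{H^1}\le c(|U_2|+|w_{xx}(0,t)|+\|w_{xx}\|)$, which completes (11).

By linearity and density, existence, (11) and the integrated form of (12) extend to all data and inputs. ∎

For $-1<\xi<1$, define
$$r(\xi,t)=w_{xx}(|\xi|,t)+\operatorname{sgn}(\xi)\,w_{xt}(|\xi|,t).$$
The map $(w,w_t)\mapsto r$ is an isomorphism from $\mathbb W\times\mathbb V$ onto $L^2(-1,1)$, and $\frac14\|r\|_{L^2}^2\le E\le\frac12\|r\|_{L^2}^2$. The incoming and outgoing waves at $x=1$ are
$$a=y_1-U_1,\qquad b=y_1+U_1=a+2U_1 .$$
We extend $b$ to $[-2,0)$ by the *initial profile* $b_0(t)=r(1+t,0)$.

**Lemma 3.3.** *There is a continuous function $I$ on $[-1,1]\times[0,T]$, depending linearly and causally on the data and the input, such that*

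$$r(\xi,t)=b(t-1+\xi)+I(\xi,t),\qquad a(t)=-b(t-2)-I(-1,t). \tag{13}$$

*The first identity holds in $L^2(-1,1)$ for each $t$, and the second for almost every $t$. The Hölder norms satisfy*

$$\|I\|_{C^{1/4}}+\|y_2\|_{C^{1/4}}+\|y_3\|_{C^{1/4}}\le c_T\big(\|Z_0\|_{\mathcal H}+\|U\|_{L^2(0,T)}\big). \tag{14}$$

**Proof.** Let $F(\xi,t)=\operatorname{sgn}(\xi)f(|\xi|,t)$ for $|\xi|<1$, and $F=0$ otherwise. For a strong solution, $r$ is continuous at $\xi=0$ because $w_{xt}(0,t)=0$. It satisfies $r_t-r_\xi=F$, $r(1,t)=b(t)$ and $r(-1,t)=-a(t)$. Integration along characteristics gives (13) with
$$I(\xi,t)=\int_0^tF(\xi+t-\tau,\tau)\,d\tau .$$

Shift the first argument of $F$ by $\epsilon$. The integrand changes by at most $|\epsilon|^{1/2}\|f(\tau)\|_{H^1}$, unless the shift crosses $0$ or $\pm1$. The exceptional $\tau$ form a set of measure at most $3|\epsilon|$, on which the change is at most $c\|f(\tau)\|_{H^1}$. By the Cauchy–Schwarz inequality, the integral changes by at most $c_T|\epsilon|^{1/2}\|f\|_{L^2(0,T;H^1)}$. A shift of the upper limit of integration obeys the same bound. With (11), this proves the estimate for $I$, and (13) extends to weak solutions by density.

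For $y_2$, use
$$|y_2(t)-y_2(t')|^2\le2\|w_t(t)-w_t(t')\|\,\|w_{xt}(t)-w_{xt}(t')\|$$
together with $w_{tt}=f_x$ and (11). Finally, (3) and (11) bound $\zeta$ in $H^1(0,T)$. ∎

We now consider continuous feedback with a disturbance $d=(d_1,d_2)$:

$$U_1=-K_1y_1-y_3+d_1,\qquad U_2=-K_2y_2+d_2. \tag{15}$$

**Lemma 3.4.** *For $Z_0\in\mathcal H$ and $d\in L^2_{\rm loc}$, the system (1)–(3), (15) has a unique solution with $U\in L^2_{\rm loc}$. It satisfies*

$$\dot{\mathcal E}+\tfrac{K_1}2y_1^2\le c(\mathcal E+|d|^2),\qquad \sup_{[0,T]}\mathcal E+\|U\|_{L^2(0,T)}^2\le c_T\big(\mathcal E(0)+\|d\|^2_{L^2(0,T)}\big), \tag{16}$$

$$b=\gamma a+\frac{2(d_1-y_3)}{1+K_1}\qquad(t\ge0). \tag{17}$$

**Proof.** Since $y_1=a+U_1$, the first equation of (15) is equivalent to
$$U_1=\frac{d_1-K_1a-y_3}{1+K_1}.$$
This gives (17). For zero data and $\tau\le1$, Lemma 3.3 shows that $U\mapsto(a,y_2,y_3)$ is bounded from $L^2(0,\tau)$ to $C[0,\tau]$, uniformly in $\tau$. Its norm on $L^2(0,\tau)$ is therefore $O(\sqrt\tau)$. The contraction principle solves (15) on an interval whose length does not depend on the data, and iteration gives a global solution.

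The first inequality in (16) follows from (3), (12) and Young's inequality. The second then follows from Gronwall's inequality. ∎

For $d=0$, the solutions define a $C_0$-semigroup $S(t)$ on $\mathcal H$, which we complexify when discussing spectra.

We use the following result (Engel and Nagel, 2000, Corollary IV.2.11). Let $\omega_{\rm ess}$ be the exponential growth rate of the distance from $S(t)$ to the compact operators. The growth bound of $S$ is the maximum of $\omega_{\rm ess}$ and the spectral bound of the generator. Every spectral point with real part above $\omega_{\rm ess}$ is an eigenvalue.

The next lemma is close to the analyses of Rao (1996) and Wang et al. (2004). We prove it in the form needed here, with the compensator included.

**Lemma 3.5.** *The eigenvalues of the generator of $S$ are the zeros of $\Delta$. We have $\delta^*\le\delta_\infty$, and the growth bound of $S$ is $-\delta^*/2$. For $0<\delta'<\delta^*$, there is $M$ such that all solutions in Lemma 3.4 satisfy*

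$$\mathcal E(t)\le Me^{-\delta't}\mathcal E(0)+M\int_0^te^{-\delta'(t-\tau)}|d(\tau)|^2d\tau . \tag{18}$$

**Proof.** *Step 1: eigenvalues.* Put
$$L_0\phi=\phi(1),\quad L_1\phi=\phi'(1),\quad L_2\phi=\phi''(1),\quad L_3\phi=s^2\phi'(1)-\phi'''(1).$$
By the weak formulation, $e^{st}(\phi,s\phi,\zeta)$ is a solution with $d=0$ exactly when
$$\phi''''-s^2\phi''+s^2\phi=0,\qquad \phi(0)=\phi'(0)=0,$$
and

$$(L_2+K_1sL_1)\phi+\mathsf C\zeta=0,\qquad(L_3+K_2sL_0)\phi=0,\qquad(s-\mathsf A)\zeta=s\mathsf BL_1\phi. \tag{19}$$

Let $\varphi$ solve the differential equation with Cauchy data $(0,0,0,1)$ at $x=0$. Then $\varphi$ and $\varphi'$ form a basis of the clamped solutions, and both are entire in $s$.

For $s\ne0,\pm2$, choose $p,q$ with $pq=s$ and $p^2+q^2=s^2$. We may take $P_\pm=p\pm q$. With $\kappa=p^2-q^2=P_+P_-$, we have $\kappa^2=s^2(s^2-4)$ and
$$\varphi(x)=\frac1\kappa\Big(\frac{\sinh px}p-\frac{\sinh qx}q\Big).$$
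Write $[L,L']=L(\varphi)L'(\varphi')-L(\varphi')L'(\varphi)$. Substitution and the addition formulas give
$$\begin{aligned}
[L_2,L_3]&=\frac{(s^2-2)\cosh p\cosh q-s\sinh p\sinh q-2}{s^2-4}=1+\tfrac s2\big[(s+1)h_++(s-1)h_-\big],\\
[L_1,L_3]&=\frac{p\sinh p\cosh q-q\cosh p\sinh q}{\kappa}=\frac{g_++g_-}2,\\
[L_2,L_0]&=\frac{p\cosh p\sinh q-q\sinh p\cosh q}{s\kappa}=\frac{g_+-g_-}{2s},\\
[L_1,L_0]&=\frac{2-2\cosh p\cosh q+s\sinh p\sinh q}{\kappa^2}=\frac{h_+-h_-}{2s}.
\end{aligned}$$
Thus $[L_2+K_1sL_1,\,L_3+K_2sL_0]=D$. Eliminating $\zeta$ replaces $K_1$ by $K_1+R(s)$. By the Schur complement formula, the determinant of (19) is $\Delta(s)$. By continuity, this holds for every $s$.

*Step 2: high frequencies.* For large $|s|$ we may take $P_\pm=s\pm1+O(1/|s|)$. Hence, uniformly in each half-plane $\operatorname{Re}s\ge-\sigma$,

$$e^{-s}D(s)=\tfrac{1+K_1}2\cosh(1)\,\big(1+\gamma e^{-2s}\big)+O(1/|s|),\qquad e^{-s}N(s)=O(1). \tag{20}$$

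Also $R(s)\to0$. So the translates of $e^{-s}(D+RN)$ by $\pi\mathrm ij$, $j\to\infty$, converge locally uniformly to a nonzero multiple of $1+\gamma e^{-2s}$. If $\gamma\ne0$, Hurwitz's theorem gives zeros of $\Delta$ whose real parts tend to $-\delta_\infty/2$. Thus $\delta^*\le\delta_\infty$. For $\gamma=0$ this inequality is trivial.

*Step 3: growth bound.* Let $d=0$. By (13) and (17), $b=b^{(0)}+b^{(1)}$, where for $t\ge0$
$$b^{(0)}(t)=-\gamma b^{(0)}(t-2),\qquad b^{(1)}(t)=-\gamma b^{(1)}(t-2)-\gamma I(-1,t)-\frac{2y_3(t)}{1+K_1},$$
and $b^{(0)}=b_0$, $b^{(1)}=0$ on $[-2,0)$.

By (14), (16) and the Arzelà–Ascoli theorem, the maps $Z_0\mapsto I$ and $Z_0\mapsto y_3$ are compact for the uniform norm on bounded time intervals. Hence $Z_0\mapsto b^{(1)}\in L^2(-2,t)$ is compact. The map $Z_0\mapsto\zeta(t)$ has finite rank. By (13), $S(t)$ is therefore a compact operator plus the contribution of $b^{(0)}$. For $t\ge2$, the latter has norm at most $c|\gamma|^{\lfloor t/2\rfloor}$.

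It follows that $\omega_{\rm ess}\le-\delta_\infty/2\le-\delta^*/2$. By the quoted result and Step 1, the growth bound is $-\delta^*/2$.

*Step 4: disturbances.* Choose $\delta''\in(\delta',\delta^*)$, so that $\|S(t)\|^2\le ce^{-\delta''t}$. Divide $[0,t]$ into intervals $[\tau_{i-1},\tau_i]$ of length one, the last possibly shorter. By linearity and (16),
$$Z(t)=S(t)Z_0+\sum_iS(t-\tau_i)\Theta_i,\qquad\|\Theta_i\|_{\mathcal H}\le c\|d\|_{L^2(\tau_{i-1},\tau_i)},$$
where $\Theta_i$ is the state reached at $\tau_i$ from the zero state at $\tau_{i-1}$. Since $\sum_ie^{-(\delta''-\delta')(t-\tau_i)}\le c$, the Cauchy–Schwarz inequality gives (18). ∎

**Proof of Theorem 1.** We work with discontinuous waves along characteristics, as do Espitia et al. (2016). The use of a lower energy bound against Zeno behavior follows Koudohode et al. (2022).

For $Z_0\in\mathcal X$, the profile $b_0$ is regulated. If $U$ is a step function, then (13) and $b=a+2U_1$ show, in steps of length two, that $a$ and $b$ are regulated. Their right-continuous representatives satisfy these two relations at every time. Moreover, $a(t)$ depends only on $Z_0$ and $U|_{[0,t)}$.

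Suppose the solution has been constructed up to $t_k$, with $\eta(t_k)>0$. This holds for $k=0$. The new controls are uniquely determined by (4) and (7). While they are held, $e_1(t)=a(t)-a(t_k)$. All errors are right-continuous and vanish at $t_k$, and $\eta$ is continuous. Hence $t_{k+1}>t_k$. If $t_{k+1}$ is finite, right-continuity gives

$$\max_{u\in\{a,y_2,y_3\}}|u(t_{k+1})-u(t_k)|^2\ge\eta(t_{k+1}). \tag{21}$$

On $[0,t_{k+1})$, the solution satisfies (15) with

$$d_1=K_1e_1+e_3,\qquad d_2=K_2e_2,\qquad|d|^2\le c_K\eta,\qquad c_K=(1+K_1)^2+K_2^2. \tag{22}$$

By (16) and Gronwall's inequality, for $t\le T$ in this interval,

$$\mathcal E(t)+\eta(t)+\|U\|^2_{L^2(0,t)}\le c_T\mathcal E(0). \tag{23}$$

We claim that, with $c$ independent of $k$,

$$\eta(t)\ge c^{-1}e^{-ct}\mathcal E(0). \tag{24}$$

This is clear if $\beta_0>0$. Otherwise $\beta>0$ and $K_1\ne1$, so we can choose $\lambda$ with $2K_1/(1+K_1^2)<\lambda<1$. By Lemma 3.1, $V=\mathcal E+\lambda\varrho$ lies between $(1-\lambda)\mathcal E$ and $(1+\lambda)\mathcal E$. Insert (15) in (12), and use $|d|^2\le c_K\beta\mathcal E$. This gives
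$$\dot V\ge\Big(\frac\lambda2(1+K_1^2)-K_1\Big)y_1^2-c|y_1|\sqrt{\mathcal E}-c\mathcal E .$$
The coefficient of $y_1^2$ is positive. Hence $\dot V\ge-cV$, and (24) follows. By continuity $\eta(t_{k+1})>0$ when $t_{k+1}$ is finite, so the construction continues.

Suppose that $t_k\uparrow T<\infty$. By (23), $U\in L^2(0,T)$, so $I$, $y_2$ and $y_3$ are continuous up to $T$. Only finitely many events occur up to time $T-1$, so $b$ is regulated on $[-2,T-1]$. By (13), $a$ has a left limit at $T$. The left side of (21) then tends to zero, contradicting (24).

Finally, (13) shows that $Z(t)\in\mathcal X$ for all $t$. ∎

**Proof of Theorem 2.** The inequality $\delta^*\le\delta_\infty$ is part of Lemma 3.5.

(i) Choose $\delta<\delta'<\min\{\delta^*,2\theta\}$ and put $u(t)=e^{\delta't}\mathcal E(t)$. By (18) and (22),
$$u(t)\le\mathcal G\mathcal E(0)+Mc_K\beta\int_0^tu(\tau)\,d\tau,\qquad\mathcal G=M\Big(1+\frac{c_K\beta_0}{2\theta-\delta'}\Big).$$
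Gronwall's inequality gives (10) for $\beta\le\beta^*:=(\delta'-\delta)/(Mc_K)$.

(ii) We add tall, narrow pulses to the initial state. They carry little energy, but each one forces an update whenever it reaches $x=1$.

*Step 1: the pulses.* Fix $T=2m$ with $m\ge1$ an integer. Fix $Z_0\in\mathcal H$ whose profile $b_0$ is continuous on $[-2,0]$. For an integer $j\ge1$, let $\chi_j$ be the indicator function of
$$\bigcup_{i\in\mathbb Z}\big[\,2i/j,\ 2i/j+j^{-2}\big).$$
It has period $2$. We call the intervals $[2i/j+j^{-2},\,2(i+1)/j)$ *gaps*.

Let $H>0$ be a height to be chosen, and let $j\ge H^2$. Let $Z_0^j\in\mathcal X$ have profile $b_0+H\chi_j$ and the same compensator state as $Z_0$. Since $\|H\chi_j\|^2_{L^2(-2,0)}=H^2/j\le1$, these nonzero states are bounded independently of $H$ and $j$. For fixed $H$, they converge to $Z_0$ as $j\to\infty$.

Let $Z^j$ be the event-triggered solution starting from $Z_0^j$. We omit the index $j$ on its signals. By (14), (22) and (23), there is $c_0$, independent of $H$ and $j$, which bounds $|e_1|$, $|d|$ and the $C^{1/4}$ norms of $I,y_2,y_3$ on $[0,T]$.

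*Step 2: each gap begins with an event.* Induction in (13) and (17) gives $c_1$, also independent of $H$ and $j$, such that
$$|a(t)+(-\gamma)^lH\chi_j(t)|\le c_1,\qquad t\in[2l,2l+2),\quad0\le l<m .$$
Since $0<|\gamma|<1$, we can now fix $H$ with $|\gamma|^mH>2c_0+2c_1$.

At the left endpoint $\tau$ of any gap in $[0,T)$, the function $a$ jumps by more than $2c_0$. If $\tau$ were not an event, $e_1$ would have the same jump. This is impossible because $|e_1|\le c_0$.

*Step 3: the errors are small on the gaps.* Let $J\subset[0,T)$ be a gap, and write $\operatorname{osc}_J$ for the oscillation on $J$. By Step 2, for each $t\in J$ the most recent event lies in $J$. Since $|J|<2/j$, (22) and (7) give
$$\sup_J|d|\le K_1\operatorname{osc}_Ja+cj^{-1/4},\qquad\operatorname{osc}_JU_1\le\operatorname{osc}_Ja+cj^{-1/4}.$$
In this step $c$ may depend on $c_0$. From $b=a+2U_1$ and (13),
$$\operatorname{osc}_Jb\le3\operatorname{osc}_Ja+cj^{-1/4},\qquad\operatorname{osc}_Ja\le\operatorname{osc}_{J-2}b+cj^{-1/4}.$$
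The set $J-2$ is again a gap. On the gaps in $[-2,0)$, $b$ equals the uniformly continuous function $b_0$. Applying these inequalities at most $m$ times, we find that $d\to0$ uniformly on the gaps in $[0,T)$ as $j\to\infty$.

*Step 4: passage to the limit.* The rest of $[0,T)$ has measure $m/j$, and $|d|\le c_0$ there. Hence $d\to0$ in $L^2(0,T)$. By linearity and (16),
$$Z^j\to S(\cdot)Z_0\quad\text{in }C([0,T];\mathcal H).$$
Each $Z^j$ satisfies (10), so the limit does too. The states $Z_0$ considered are dense in $\mathcal H$, and $m$ is arbitrary. Therefore $\|S(t)\|^2\le\mathcal Ge^{-\delta t}$ for all $t\ge0$. Lemma 3.5 gives $\delta\le\delta^*$.

(iii) We may assume $\gamma\ne0$. Take $\zeta_0=0$ and profiles $b_0^j\in C_c^\infty(-1,0)$ of unit $L^2$ norm, with supports whose measure tends to zero. The corresponding states are smooth, and $\mathcal E(0)\le1/2$. By (13), (14), (17), (22) and (23),
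$$r(\xi,2m)=(-\gamma)^mr(\xi,0)+O(1)$$
for each fixed $m$, uniformly in $\xi$ and $j$. Restricting to the support of $r(\cdot,0)$ gives $\liminf_j\|r(\cdot,2m)\|_{L^2}\ge|\gamma|^m$. Then (10) implies $\frac14e^{-2m\delta_\infty}\le\frac12\mathcal Ge^{-2m\delta}$. Letting $m\to\infty$ gives $\delta\le\delta_\infty$. ∎

**Proof of Theorem 3.** (i) Here $\lambda<1$. Put $V=E+\lambda\varrho$, so that $(1-\lambda)E\le V\le(1+\lambda)E$. By (12),
$$\dot V=\underbrace{U_1y_1+\tfrac\lambda2(y_1^2+U_1^2)}_{\mathcal M_1}+\underbrace{U_2\big(y_2+\lambda\psi(1)\big)}_{\mathcal M_2}+\underbrace{\lambda\big(\tfrac12y_2^2-E-\|w_t\|^2\big)}_{\mathcal M_3}.$$
Let $v_i=y_i-e_i$ be the sampled values. Maximizing over $v_1$ gives
$$\mathcal M_1=-\big(K_1-\tfrac\lambda2(1+K_1^2)\big)v_1^2-(K_1-\lambda)v_1e_1+\tfrac\lambda2e_1^2\le\frac{K_1^2(1-\lambda^2)}{4K_1-2\lambda(1+K_1^2)}\,e_1^2 .$$
Maximizing over $v_2$ and using Lemma 3.1 gives
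$$\mathcal M_2=-K_2v_2\big(v_2+e_2+\lambda\psi(1)\big)\le\tfrac{K_2}4\big(e_2+\lambda\psi(1)\big)^2\le\tfrac{K_2}2e_2^2+\tfrac{K_2\lambda^2}6\|w_{xx}\|^2 .$$
Lemma 3.1 also gives $\frac12y_2^2\le\|w_t\|^2+\frac14\|w_{xt}\|^2$, so
$$\mathcal M_3\le-\tfrac\lambda2E-\tfrac\lambda4\|w_{xx}\|^2 .$$
Since $\lambda K_2\le3/2$, adding these bounds yields
$$\dot V\le-\tfrac\lambda2E+\mu\eta\le-\delta V+\mu\beta_0E(0)e^{-2\theta t}.$$
Integration gives (10) with the stated $\mathcal G$.

For the continuous feedback, the same computation with $e_1=e_2=0$ gives $\dot V\le-\lambda V/(2+2\lambda)$. By Lemma 3.5, $\delta^*\ge\lambda/(2+2\lambda)$.

(ii) Suppose that $\delta^*\to\infty$ along a sequence of gains. Then $K_1\to1$, because $\delta^*\le\delta_\infty$. Also, each compact set is eventually free of zeros of $D$. Pass to a subsequence along which $K_2$ converges in $[0,\infty]$.

If the limit is finite, the limiting function $D$ has $D(0)=1$, and it has no zeros by Hurwitz's theorem. It is of exponential type, so $D(s)=e^{\omega s}$ for some constant $\omega$. But (20) gives $e^{-s}D(s)\to\cosh1$ as $s\to+\infty$, which is impossible for such a function.

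If $K_2\to\infty$, then $D/K_2$ converges locally uniformly to
$$\tfrac12(g_+-g_-)+\tfrac s2(h_+-h_-)=\tfrac s3+O(s^2).$$
This function has an isolated zero at the origin, which contradicts Hurwitz's theorem. ∎

**Proof of Theorem 4.** We use the classical method of rational approximation in a Bézout identity (see Curtain and Zwart, 1995).

The assumption on $K_1$ means that $\delta<\delta_\infty$. Choose $\sigma$ with $\delta<2\sigma<\delta_\infty$, and let $\Omega=\{\operatorname{Re}s\ge-\sigma\}$. By Theorem 2(i), it suffices to make $\Delta$ zero-free on $\Omega$.

On $\Omega$ we have $|\gamma e^{-2s}|\le|\gamma|e^{2\sigma}<1$. By (20), $D$ has finitely many zeros in $\Omega$, and $N/D$ is bounded there for large $|s|$. If there are no such zeros, take $n=0$.

Otherwise, we first note that $N$ and $D$ have no common zero. A common zero would be a zero of $D_0$. Since $K_2=0$, Step 1 of Lemma 3.5 with $K_1=0$ shows that it would be an eigenvalue of the undamped beam, hence purely imaginary. By Theorem 3(i), $D$ has no imaginary zeros.

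Let $Q$ be the real monic polynomial whose zeros are those of $D$ in $\Omega$, with multiplicity, and let $\nu=\deg Q$. Put
$$\ell(s)=s+\sigma+1,\qquad\tilde D=Q/\ell^\nu,\qquad\tilde N=\tilde DN/D .$$
Both $\tilde D$ and $\tilde N$ are holomorphic and bounded on $\Omega$, and $\tilde N\ne0$ at the zeros of $Q$. Hermite interpolation gives a real polynomial $\Pi$ of degree less than $\nu$ such that, with $\Psi=\Pi/\ell^\nu$, the function
$$\Phi_0=(1-\Psi\tilde N)/\tilde D$$
has no poles in $\Omega$. It tends to $1$ at infinity.

The map $1/\ell$ sends $\Omega\cup\{\infty\}$ onto a closed disc with real center. In this variable, $\Phi_0$ is continuous on the disc, holomorphic inside it and real on the real axis. It is therefore a uniform limit of real polynomials. Choose a real polynomial $\Phi$ in $1/\ell$ with $|(\Phi-\Phi_0)\tilde D|\le1/2$ on $\Omega$. Then $\Phi(\infty)\ne0$, and
$$|\Phi\tilde D+\Psi\tilde N-1|\le\tfrac12\quad\text{on }\Omega .$$

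Take $n\ge\nu$ such that $\ell^n\Phi$ is a polynomial. Then $\ell^n\Phi/\Phi(\infty)$ is monic of degree $n$, while $\ell^n\Psi$ has smaller degree. The companion realization gives real matrices with
$$\det(s-\mathsf A)=\ell^n\Phi/\Phi(\infty),\qquad R=\Psi/\Phi .$$
For this compensator,
$$\Delta=\frac{\ell^{n+\nu}}{\Phi(\infty)}\cdot\frac DQ\cdot\big(\Phi\tilde D+\Psi\tilde N\big).$$
None of the three factors vanishes on $\Omega$. Hence $\delta^*\ge2\sigma>\delta$. ∎

## 4. Numerical example

Consider the parameters simulated by Wang et al. (2026):
$$n=0,\quad K_1=0.2,\quad K_2=0.1,\quad\beta=0.01,\quad\beta_0=0.005,\quad\theta=0.2 .$$
Their conditions force their parameter $\lambda$ to be below $2/15$. Even without the correction in Remark 3, their formula then gives a rate below $0.09$.

In Theorem 3(i), the choice $\lambda=0.35$ gives $\mu=0.5375$ and
$$E(t)\le2.1\,e^{-t/8}E(0).$$
This estimate remains valid if $\beta_0=0$, if $K_2=0$, or both. By Theorem 2, no admissible trigger gives a rate above $\ln(3/2)\approx0.405$ for this value of $K_1$.

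If the rate $\delta=5$ is required, Theorem 4 achieves it with the moment alone for any $K_1\in[0.987,1.013]$. By Theorem 2, no compensator of the form (3) achieves it when $K_1\le0.986$ or $K_1\ge1.014$.

## 5. Conclusion

For $K_1\ne1$ and data in $\mathcal X$, the event-triggered Rayleigh beam has the same supremum of decay rates as the continuously controlled beam. Static gains give only a bounded range of such rates. A finite-dimensional compensator removes this restriction and requires only one actuator.

Three questions are left open: whether Theorem 2(ii) holds for $K_1=1$, whether it holds for smooth data alone, and when the rate $\delta^*$ itself is attained. We do not obtain a dwell time independent of the data, and for $K_1\ne1$ the proof of Theorem 2(ii) shows that none exists on $\mathcal X$.
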